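\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Gap}{\mathsf{Gap}}
\newcommand{\Risk}{\mathsf{Risk}}
\newcommand{\meas}{\operatorname{meas}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ts}{\theta_\star}
\newcommand{\that}{\widehat{\theta}}
\newcommand{\Kh}{\widehat{K}}
\newcommand{\Gh}{\widehat{G}}
\newcommand{\Ph}{\widehat{\Phi}}

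\title{Certainty Equivalence is Not Efficient\\ for All Quadratic Costs at Once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how well one estimated model of a linear system can serve all quadratic costs. Fix any controllable system with $n\ge3$ states and a nonzero state matrix. We show that when the parameter error is $\eps$, the minimax sub-optimality gap for the worst cost of unit norm and condition number at most $\kappa$ is of order
\[
\eps^2\min\{\kappa,\eps^{-2}\}^{1-\frac1{2m}} .
\]
Here $m=n-1$ for a single input (or $m=n$ for a chain of integrators), and $m=\infty$ for two or more inputs. Certainty equivalence attains this rate once a ridge of order $\eps^2$ is added to the cost, and no linear time-invariant controller does better. Without a bound on $\kappa$, the fast rate $\eps^2$ of Mania, Tu, and Recht therefore degrades to $\eps^{1/m}$ for one input and to a constant for several. We deduce that reward-free learning of the multi-input Linear Quadratic Regulator is impossible: after any finite experiment, on almost every system, some cost almost surely has a gap bounded below by a constant. For single-input systems with no poles on the unit circle, we also determine the minimax gap of each individual cost.
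\end{abstract}

\section{Introduction}

A common argument for model-based control is that a model can be reused. The dynamics are identified once, and the designer is then free to try many objectives, each time computing the controller that would be optimal if the model were exact. For the Linear Quadratic Regulator (LQR) with a fixed cost, Mania, Tu, and Recht \cite{mania} proved that this \emph{certainty equivalent} controller has a sub-optimality gap quadratic in the parameter error. Their bound, however, contains the squared condition number of the cost. It leaves open how accurate a model must be if the cost has not been chosen yet.

In this work, we answer that question up to constants that depend only on the system. A power of the condition number is unavoidable, and we find the exact exponent for every controllable system with at least three states and a nonzero state matrix. Apart from chains of integrators, the exponent depends only on the numbers of states and inputs. With one input, a gap of $\delta$ for all costs requires parameter error of order $\delta^{n-1}$, whereas $\sqrt\delta$ suffices for a fixed positive definite cost. With two or more inputs, no positive error is small enough. As a result, reward-free learning, which has polynomial sample complexity in tabular and linear Markov decision processes \cite{jin,wagenmaker22}, is impossible for multi-input LQR.

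The paper is organized as follows. Section~\ref{sec:main} states our results for LQR, compares them with earlier guarantees, and proves a meta theorem that bounds the gap by an integral over frequency. Section~\ref{sec:lqg} carries this upper bound over to partially observed systems. Section~\ref{sec:pert} evaluates the integral and proves matching lower bounds. We review related work in Section~\ref{sec:related} and close with open problems in Section~\ref{sec:conclusion}.

\section{Main Results for the Linear Quadratic Regulator}
\label{sec:main}

A system is a matrix $\theta=[A\ \ B]\in\mathbb R^{n\times(n+d)}$, with dynamics $x_{k+1}=Ax_k+Bu_k+w_k$ and i.i.d.\ noise $w_k\sim\mathcal N(0,I)$. A cost is a matrix $M=\diag(Q,R)\succeq0$, and the objective is the long-run average of $x_k^\top Qx_k+u_k^\top Ru_k$. Scaling $M$ does not change the problem, so we work with the classes
\[
\cM_\kappa=\{M=\diag(Q,R):\ \norm M=1,\ M\succeq\kappa^{-1}I\},\qquad 1\le\kappa\le\infty .
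\]
Throughout, $\norm\cdot$ is the Euclidean or spectral norm.

We identify a sequence $(v_k)_{k\ge0}$ with the series $\sum_kv_kz^k$, so that $z$ is the unit delay. A rational function is \emph{stable} if it has no pole in the closed unit disk. We write $\oint$ for the average over the unit circle and $\meas$ for normalized arc length. The $\cH_2$ inner product is $\ip XY=\oint\operatorname{tr}(Y^*X)$, with norm $\norm\cdot_2$, and $\norm X_\infty=\sup_{|z|=1}\norm{X(z)}$. Let
\[
G(z)=[I\ \ 0]-z\theta .
\]
Then $v=(x,u)$ is a noiseless trajectory started at $x_0$ exactly when $Gv=x_0$.

A \emph{controller} is a law $u=K(z)x$ with $K$ real, rational, and causal. This includes static gains and the robust dynamic controllers of \cite{dean}. It excludes adaptive policies, which could discard the model and learn the system again. The \emph{response} of $K$ is
\[
T=\begin{bmatrix}I\\K\end{bmatrix}(I-zA-zBK)^{-1},\qquad\text{so that}\quad GT=I .
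\]
The controller is stabilizing if $T$ is stable. Its cost is then $J_\theta(K;M)=\norm{M^{1/2}T}_2^2$, and otherwise we set $J_\theta(K;M)=\infty$. Let $J^\star_\theta(M)=\inf_KJ_\theta(K;M)$ and $\Gap_\theta(K;M)=J_\theta(K;M)-J^\star_\theta(M)$.

When $M\succ0$ and $\theta$ is stabilizable, the optimal controller is the usual Riccati gain, whose response we denote by $\Phi$. Since $\Phi x$ is the cheapest square-summable trajectory started at $x$,
\begin{equation}\label{eq:orth}
\ip{M\Phi x}{h}=0\quad\text{for all $x$ and all $h\in\cH_2$ with $Gh=0$.}
\end{equation}
Any stabilizing controller has $G(T-\Phi)=0$, and hence
\begin{equation}\label{eq:gap}
\Gap_\theta(K;M)=\norm{M^{1/2}(T-\Phi)}_2^2 .
\end{equation}

We study systems near a fixed one, $\ts=[A_\star\ \ B_\star]$.

\begin{assumption}\label{ass}
The system $\ts$ is controllable.
\end{assumption}

Fix a static gain that stabilizes $\ts$, and a closed ball $\cB$ around $\ts$ whose members are controllable and stabilized by that gain. Let $\Psi=\sum_j\Psi_jz^j$ be the response of the gain on $\theta$, and choose $\Gamma\ge1$ such that
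\begin{equation}\label{eq:Gamma}
\sum_{j\ge0}(j+1)\norm{\Psi_j}\le\Gamma\qquad\text{for all }\theta\in\cB .
\end{equation}
The constant $\Gamma$ does not involve the cost. Likewise, the symbols $\lesssim$, $\asymp$, $O(\cdot)$ and the word ``small'' hide constants that depend on $\ts$, including its dimensions, but never on the cost or the controller.

The cost enters our bounds through the function
\[
\varphi_\theta(z)=\min\{v^*Mv:\ v\in\mathbb C^{n+d},\ \norm v=1,\ G(z)v=0\},\qquad|z|=1 ,
\]
which is the price of the cheapest unit oscillation the system can sustain at frequency $z$. We set
\[
\cI_\theta(\lambda)=\oint\log\Big(1+\frac\lambda{\varphi_\theta}\Big),\qquad M_\lambda=(1-\lambda)M+\lambda I .
\]
Given a model $\that$, let $\Kh_\lambda$ be its optimal gain for the cost $M_\lambda$. Thus $\Kh_0$ is the certainty equivalent controller, and $\Kh_\lambda$ is its version with a ridge. We can now state the meta theorem.

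\begin{theorem}\label{thm:meta}
Let $\theta,\that\in\cB$ and $\eps>0$ satisfy $\norm{\theta-\that}\le\eps$, and let $0\preceq M\preceq I$.
\begin{enumerate}
\item[(a)] If $M\succ0$ and $\varphi_\theta\ge100\Gamma^2\eps^2$ on the circle, then
$\Gap_\theta(\Kh_0;M)\le784\,n\Gamma^4\eps^2\oint\varphi_\theta^{-1}$.
\item[(b)] If $100\Gamma^2\eps^2\le\lambda\le1$, then
$\Gap_\theta(\Kh_\lambda;M)\le48\,n\Gamma^2\min\{1,\cI_\theta(\lambda)\}$.
\end{enumerate}
\end{theorem}

We measure these bounds against the best guarantee available to a designer who knows the cost exactly and the system up to error $\eps$:
\[
\Risk(\eps;M)=\inf_K\ \sup_{\norm{\theta-\ts}\le\eps}\Gap_\theta(K;M).
\]
Call $\ts$ a \emph{chain of integrators} if $d=1$ and the eigenvalues of $A_\star$ are all $1$ or all $-1$. Define
\[
m=\begin{cases}n-1&\text{if $d=1$ and $\ts$ is not a chain of integrators,}\\
n&\text{if $\ts$ is a chain of integrators,}\\
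\infty&\text{if $d\ge2$.}\end{cases}
\]

\begin{theorem}\label{thm:rate}
Suppose Assumption~\ref{ass} holds, $n\ge3$, and $A_\star\ne0$. There are $\eps_0>0$ and $\kappa_0<\infty$ such that for all $0<\eps\le\eps_0$ and $\kappa_0\le\kappa\le\infty$,
\begin{equation}\label{eq:rate}
\sup_{M\in\cM_\kappa}\Risk(\eps;M)\ \asymp\ \eps^2\min\{\kappa,\eps^{-2}\}^{1-\frac1{2m}} .
\end{equation}
Let $\lambda=400\Gamma^2\eps^2$. Whenever $\theta$ and $\that$ are within $\eps$ of $\ts$, the gap of $\Kh_\lambda$ on $\theta$ is at most of this order for every $M\in\cM_\kappa$. The same holds for $\Kh_0$ if $\kappa\lambda\le1$. Conversely, if $d=1$ and $\kappa\eps^2$ exceeds a constant, then $\Kh_0$ destabilizes $\ts$ for some positive definite $M\in\cM_\kappa$ and some model within $\eps$ of $\ts$.
\end{theorem}

The hypothesis $A_\star\ne0$ is needed, because otherwise the zero input has gap $O(\eps^2)$ for every cost. For a single input we can go beyond the worst cost, as Theorem~\ref{thm:meta} is then sharp for each cost separately.

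\begin{theorem}\label{thm:instance}
Suppose Assumption~\ref{ass} holds, $d=1$, and $A_\star$ has no eigenvalue on the unit circle. Then for all small $\eps>0$ and all $M\in\cM_\infty$,
\[
\Risk(\eps;M)+\eps^2\ \asymp\ \oint\log\Big(1+\frac{\eps^2}{\varphi_{\ts}}\Big).
\]
\end{theorem}

Two different mechanisms are behind the slow rates.

\paragraph{Case: one input.} Take $Q=cc^\top$ and $R=0$. The output $c^\top x$ can be chosen so that all $n-1$ zeros of its transfer function are at $z=1$, and then $\varphi_{\ts}\asymp|1-z|^{2n-2}$. Slow oscillations are almost free, and a nearly optimal controller lets them grow large. Model error makes this unsafe wherever $\varphi_{\ts}\lesssim\eps^2$. The gap is the width $\eps^{1/(n-1)}$ of that band of frequencies.

\paragraph{Case: several inputs.} Now an entire trajectory can be free. Consider the dynamics $x^{(1)}_{k+1}=x^{(2)}_k+tu^{(2)}_k$, $x^{(2)}_{k+1}=u^{(1)}_k$, $x^{(3)}_{k+1}=u^{(2)}_k$, plus noise, with cost $(x^{(1)})^2$. The optimal cost is $2$ when $t=0$. For any $t\ne0$ it is $1$, attained by $u^{(2)}=-x^{(2)}/t$. Exploiting this requires knowing $t$ to small \emph{relative} error. We show that every multi-input system covered by Theorem~\ref{thm:rate} has a cost that behaves in this way.

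\subsection{Comparison to the bounds of Mania et al.\ and Simchowitz and Foster}

Earlier guarantees scale the cost so that its smallest weights are at least one. For $\norm Q=1$ and $R=\kappa^{-1}I$ in our normalization, their Riccati solution $P$ then has norm of order $\kappa$. Theorem~2 of \cite{mania} carries a factor $\kappa^2$ together with a high power of $\norm P$. Simchowitz and Foster \cite{simchowitz} prove a gap of order $\norm P^8\eps^2$ when $\eps\lesssim\norm P^{-5}$. In our normalization this reads $\kappa^7\eps^2$ for $\eps\lesssim\kappa^{-5}$. Perdomo et al.\ \cite{perdomo} enlarge the admissible error to $\eps\lesssim\kappa^{-3}$.

Since $\varphi_\theta\ge\kappa^{-1}$, Theorem~\ref{thm:meta}(a) gives $\kappa\eps^2$ for $\eps\le\kappa^{-1/2}/(10\Gamma)$. Theorem~\ref{thm:rate} shows that neither exponent can be improved in general. Our bounds separate the system, through $\Gamma$, from the cost, while $\norm P$ mixes the two.

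\subsection{Sample complexity in the reward-free setting}

A \emph{reward-free learner} interacts with the unknown system for $N<\infty$ steps. It may randomize, reset the state to zero, and adaptively choose inputs of any size. It then outputs a controller $K(M)$ for every positive definite $M\in\cM_\infty$. Its loss is
\[
W_\theta=\sup_{M\in\cM_\infty,\ M\succ0}\Gap_\theta(K(M);M),
\]
which we assume to be jointly measurable in $\theta$ and the record of the experiment. The \emph{energy} of the experiment is $\mathbb E\sum_{k<N}(\norm{x_k}^2+\norm{u_k}^2)$.

\begin{theorem}\label{thm:rf}
Let $n\ge3$.
\begin{enumerate}
\item[(a)] Let $d\ge2$. There is a function $\gamma(\theta)>0$ such that, for every $N$ and every learner, Lebesgue-almost every true system $\theta$ has $W_\theta\ge\gamma(\theta)$ with probability one.
\item[(b)] Let $d=1$, let Assumption~\ref{ass} hold, and let $\cE$ be large. There is a system $\theta'$ within $\cE^{-1/2}$ of $\ts$ such that any learner with energy at most $\cE$ on $\ts$ has loss $\gtrsim\cE^{-1/(2m)}$ with probability at least $3/8$ on $\ts$ or on $\theta'$. Least squares followed by $\Kh_\lambda$ attains this rate with probability $0.99$ throughout a neighborhood of $\ts$.
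\end{enumerate}
\end{theorem}

The proof appears in Appendix~\ref{app:rf}. Any one positive definite cost is still solved at the rate $1/\cE$, by \cite{mania}. What fails is uniformity over costs. With one input, loss $\delta$ needs energy of order $\delta^{-2m}$. With several inputs, no amount of energy suffices.

\subsection{Proof of Theorem~\ref{thm:meta}}

The optimal response can be very large when the cost is ill-conditioned. The first lemma shows that after weighting by the cost, it is bounded at every frequency by a constant that does not depend on the cost.

\begin{lemma}\label{lem:peak}
Let $\theta\in\cB$, $0\preceq M\preceq I$, and $|z|=1$. For every $v\in\mathbb C^{n+d}$,
\begin{equation}\label{eq:coercive}
\sqrt{\varphi_\theta(z)}\,\norm v\le\norm{M^{1/2}v}+2\Gamma\norm{G(z)v}.
\end{equation}
If $M\succ0$, then $\norm{M^{1/2}\Phi(z)}\le2\Gamma$ and $\norm{\Phi(z)}\le4\Gamma/\sqrt{\varphi_\theta(z)}$.
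\end{lemma}

\begin{proof}
The vector $v-\Psi(z)G(z)v$ lies in $\ker G(z)$ and is within $\Gamma\norm{G(z)v}$ of $v$. Since $\varphi_\theta\le1$ and $M\preceq I$, this gives \eqref{eq:coercive}.

For $M\succ0$, the space $\{M^{1/2}h:h\in\cH_2,\ Gh=0\}$ is closed and invariant under multiplication by $z$. By the Beurling--Lax theorem \cite{rosenblum}, it equals $U\cH_2$ for a bounded analytic $U=\sum_jU_jz^j$ with $U^*U=I$ on the circle. The orthogonal projection onto it is $X\mapsto U[U^*X]_+$, where $[\cdot]_+$ keeps the nonnegative powers of $z$. Therefore \eqref{eq:orth} gives
\[
M^{1/2}\Phi=M^{1/2}\Psi-U[U^*M^{1/2}\Psi]_+ .
\]
The $k$-th coefficient of the bracket is $\sum_{j\ge k}U_{j-k}^*M^{1/2}\Psi_j$, and $\norm{U_j}\le1$. By \eqref{eq:Gamma}, the norms of these coefficients sum to at most $\Gamma$. Hence $\norm{M^{1/2}\Phi}_\infty\le2\Gamma$. The last claim follows from \eqref{eq:coercive} with $v=\Phi(z)x$.
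\end{proof}

\paragraph{Part (a).} Hats denote quantities of the model. Write $\varphi=\varphi_\theta$ and $\Delta=G-\Gh$, so that $\norm\Delta_\infty\le\eps$. Applying \eqref{eq:coercive} to the vector that attains $\widehat\varphi(z)$ gives, for any $0\preceq M\preceq I$,
\begin{equation}\label{eq:floor}
\sqrt\varphi\le\sqrt{\widehat\varphi}+2\Gamma\eps .
\end{equation}
Our hypothesis thus implies $\sqrt{\widehat\varphi}\ge\frac45\sqrt\varphi$, and Lemma~\ref{lem:peak} gives $\norm{\Ph(z)}\le5\Gamma/\sqrt{\varphi(z)}\le1/(2\eps)$. It follows that $S=G\Ph=I+\Delta\Ph$ has a stable inverse with $\norm{S^{-1}}_\infty\le2$. The response of $\Kh_0$ on $\theta$ is $\Ph S^{-1}$, so $\Kh_0$ is stabilizing. With $E=\Ph-\Phi S$, Equation~\eqref{eq:gap} yields
\[
\Gap_\theta(\Kh_0;M)=\norm{M^{1/2}ES^{-1}}_2^2\le4\norm{M^{1/2}E}_2^2 .
\]
We have $GE=0$ and $\Gh(E+\Ph\Delta E)=0$. Using \eqref{eq:orth} once for each system,
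\[
\norm{M^{1/2}E}_2^2=\ip{M\Ph}{E}-\ip{M\Phi\Delta\Ph}{E}=-\ip{\Ph^*M\Ph}{\Delta E}-\ip{M^{1/2}\Phi\Delta\Ph}{M^{1/2}E}.
\]
On the circle, $GE=0$ implies $\norm{\Delta E}_F\le\eps\norm{M^{1/2}E}_F/\sqrt\varphi$. Lemma~\ref{lem:peak} gives $\norm{\Ph^*M\Ph}_F\le4\sqrt n\,\Gamma^2$ and $\norm{M^{1/2}\Phi\Delta\Ph}_F\le10\sqrt n\,\Gamma^2\eps/\sqrt\varphi$. By Cauchy--Schwarz,
\[
\norm{M^{1/2}E}_2\le14\sqrt n\,\Gamma^2\eps\Big(\oint\varphi^{-1}\Big)^{1/2},
\]
which proves (a).

\paragraph{Part (b).} Replacing $M$ by $M_s$ replaces $\varphi$ by $(1-s)\varphi+s\ge\max\{\varphi,s\}\ge(\varphi+s)/2$. So (a) applies to $M_\lambda$ and gives
\[
\Gap_\theta(\Kh_\lambda;M_\lambda)\le16\,n\Gamma^2\oint\frac\lambda{\varphi+\lambda}\le16\,n\Gamma^2\cI_\theta(\lambda).
\]
The function $j(s)=J^\star_\theta(M_s)$ is an infimum of nondecreasing affine functions. It is therefore concave and continuous on $[0,1]$. Where it is differentiable, $j'(s)\le\norm{\Phi_s}_2^2$, with $\Phi_s$ the optimal response for $M_s$. By Lemma~\ref{lem:peak},
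\[
j(\lambda)-j(0)\le32\,n\Gamma^2\int_0^\lambda\oint\frac1{\varphi+s}\,ds=32\,n\Gamma^2\cI_\theta(\lambda).
\]
Since $M\preceq M_\lambda$, the sum of the last two bounds dominates $\Gap_\theta(\Kh_\lambda;M)$. Finally, the proof of (a) shows that $J_\theta(\Kh_\lambda;M)\le4\norm{M_\lambda^{1/2}\Ph_\lambda}_2^2\le16n\Gamma^2$. \qed

\section{Main Results for the Linear Quadratic Gaussian Problem}
\label{sec:lqg}

Suppose now that only a noisy output $y_k\in\mathbb R^p$ is observed. As in \cite{mania}, the stage cost is $y_k^\top Qy_k+u_k^\top Ru_k$, and $u_k$ depends on the outputs before time $k$. We write the system in innovations form,
\[
\xi_{k+1}=A\xi_k+Bu_k+Le_k,\qquad y_k=C\xi_k+e_k ,
\]
where $e$ is white with covariance $\Sigma$, the pair $(A,B)$ is stabilizable, and $A-LC$ is stable. A model is another such tuple $(\widehat A,\widehat B,\widehat C,\widehat L)$. Its certainty equivalent controller runs the model's Kalman filter and applies the LQR gain of $(\widehat A,\widehat B,\widehat C^\top Q\widehat C,R)$.

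Put $u=z\tilde u$ and $v=(y,\tilde u)$. The dynamics become $Gv=e$, and $G$ has the right inverse $\Psi$, where
\[
G=[I\ \ 0]-zC\big(I-z(A-LC)\big)^{-1}[L\ \ zB],\qquad
\Psi=\begin{bmatrix}I\\0\end{bmatrix}+\begin{bmatrix}zC\\K_0\end{bmatrix}\big(I-z(A+BK_0)\big)^{-1}L ,
\]
and $K_0$ is any gain that makes $A+BK_0$ stable. We define $\varphi$ from $G$ as before.

\begin{theorem}\label{thm:lqg}
Suppose that $\norm{G-\Gh}_\infty\le\eps$ and that $\Psi$ and $\widehat\Psi$ satisfy the bound in \eqref{eq:Gamma}. Then both parts of Theorem~\ref{thm:meta} hold with $n$ replaced by $p\norm\Sigma$.
\end{theorem}

\begin{proof}
The $\cH_2$ solutions of $Gv=e_0$, for a constant $e_0$, have $y_0=e_0$ and then follow a square-summable noiseless trajectory from $\xi_1=Le_0$. The cheapest one uses the LQR gain, and it is the one the certainty equivalent controller produces on its own model. Hence \eqref{eq:orth} holds for both systems, and $\Gap=\norm{M^{1/2}(T-\Phi)\Sigma^{1/2}}_2^2$. The proof of Theorem~\ref{thm:meta} used nothing else about $G$, apart from \eqref{eq:Gamma} and $\norm\Delta_\infty\le\eps$.

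To check internal stability, run the noiseless loop from any initial condition and let $\widehat e$ be the filter's residual. Both $Gv$ and $v-\Ph\widehat e$ decay exponentially, and hence so does $S\widehat e$. Since $S^{-1}$ is stable, $\widehat e$ and $v$ decay. The states are stable filters of $v$, so they decay too.
\end{proof}

The function $G$ does not depend on the choice of state coordinates, and it is locally Lipschitz in $(A,B,C,L)$. In contrast with LQR, the fast rate can now hold for all costs at once.

\begin{corollary}
Let $d=p=1$. Suppose that $A$ has no eigenvalue, and $C(I-zA)^{-1}B$ has no zero, on the unit circle. Then for small parameter error $\eps$, certainty equivalence has gap $O(\eps^2)$, uniformly over positive definite $M\in\cM_\infty$.
\end{corollary}

\begin{proof}
On $\ker G(z)$ we have $y=z^2C(I-zA)^{-1}B\tilde u$, so $|y|\asymp|\tilde u|$ and $\varphi\gtrsim\max\{Q,R\}=1$.
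\end{proof}

\section{Perturbation Theory for Nearly Singular Costs}
\label{sec:pert}

We state three propositions, deduce Theorems~\ref{thm:rate} and~\ref{thm:instance} from them, and then prove them. Assumption~\ref{ass} is in force throughout.

Single-input systems have a convenient polynomial description. Let
\[
a(z)=\det(I-zA),\qquad q(z)=\operatorname{adj}(I-zA)B .
\]
The $n$ entries of $q$ have degree less than $n$. They are linearly independent, since $c^\top q\equiv0$ forces $c^\top A^jB=0$ for all $j$. Hence every real polynomial of degree less than $n$ has the form $c^\top q$. In particular $Fq\equiv1$ for some row vector $F$, and $\ker G(z)$ is spanned by $(zq,a)$.

For $M\in\cM_\infty$, the Fej\'er--Riesz theorem gives a real polynomial $\chi$ of degree at most $n$, with $\chi(0)>0$ and no zeros in the open disk, such that
\[
|\chi|^2=q^*Qq+R|a|^2\quad\text{on the circle.}
\]
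Either $R=1$ or $Q\succeq cc^\top$ for a unit vector $c$. So, on the whole circle,
\begin{equation}\label{eq:either}
|\chi|\ge|a|\qquad\text{or}\qquad|\chi|\ge|c^\top q| .
\end{equation}
It follows that $\norm\chi_\infty\asymp1$. The location of the zeros gives $\chi(0)\ge2^{-n}\norm\chi_\infty$. Therefore, uniformly over $\cB$ and $\cM_\infty$,
\begin{equation}\label{eq:chi}
\chi(0)\asymp1,\qquad\varphi_\theta\asymp|\chi|^2 .
\end{equation}
We will often use that rescaling $\lambda$ or $\varphi_\theta$ by a constant changes $\cI_\theta(\lambda)$ by at most a constant factor.

\begin{proposition}\label{prop:integral}
Let $d=1$. For $\theta$ in a small neighborhood of $\ts$, $M\in\cM_\kappa$, and small $\lambda>0$,
\[
\cI_\theta(\lambda)\lesssim\oint\frac\lambda{\lambda+\varphi_\theta}
\qquad\text{and, if $n\ge2$,}\qquad
\cI_\theta(\lambda)\lesssim\lambda\min\{\kappa,\lambda^{-1}\}^{1-\frac1{2m}} .
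\]
\end{proposition}

The next two results exhibit pairs of nearby systems that no controller serves well.

\begin{proposition}\label{prop:single}
Let $d=1$ and $\theta_t=[A_\star+tB_\star F\ \ B_\star]$, where $F$ is the row vector associated with $\ts$. Let $M\in\cM_\infty$, and suppose that $Q\succeq RI$ or that $A_\star$ has no eigenvalue on the unit circle. If $t>0$ is small and a controller has gap at most $g$ on both $\ts$ and $\theta_t$, then $\cI_{\ts}(t^2)\lesssim g+t^2$.
\end{proposition}

\begin{proposition}\label{prop:multi}
Let $d\ge2$, $n\ge3$, and $A_\star\ne0$. There are a cost $M\in\cM_\infty$, a matrix $D$, and constants $\gamma,\rho,\mu_0>0$ with the following property. If $t>0$, $t^2\le\mu\le\mu_0$, and $\norm{D'-D}\le\rho$, then every controller $K$ satisfies
\[
\max\big\{\Gap_{\ts}(K;M_\mu),\ \Gap_{\ts+tD'}(K;M_\mu)\big\}\ge\gamma\,t^2/\mu .
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
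For the upper bounds, apply Theorem~\ref{thm:meta}(b) with error $2\eps$. When $d=1$ use Proposition~\ref{prop:integral}, and when $d\ge2$ use $\cI_\theta(\lambda)\le\kappa\lambda$. If $\kappa\lambda\le1$, then $\varphi_\theta\ge\lambda$, so part (a) applies and $\lambda\oint\varphi_\theta^{-1}\le2\cI_\theta(\lambda)$.

For the lower bounds let $\mu=\max\{\kappa^{-1},\eps^2\}$, which is small. The target is $\eps^2\mu^{1/(2m)-1}$. When $d\ge2$, apply Proposition~\ref{prop:multi} with $D'=D$ and $t=\eps/(1+\norm D)$. When $m=n-1$, choose a unit vector $c$ with $c^\top q$ proportional to $(1-z)^{n-1}$, and take
\begin{equation}\label{eq:hard}
Q=(1-\mu)cc^\top+\mu I,\qquad R=\mu .
\end{equation}
This cost lies in $\cM_\kappa$, and $\varphi_{\ts}\lesssim\mu$ on the arc $|1-z|\le\mu^{1/(2m)}$. Proposition~\ref{prop:single} with $t=\eps/\norm{B_\star F}$ gives $g+\eps^2\gtrsim\eps^2\mu^{1/(2m)-1}$. The term $\eps^2$ is absorbed because $\mu$ is small. Chains of integrators are treated in Appendix~\ref{app:chain}, and the instability claim at the end of Section~\ref{sec:single}.
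\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:instance}]
Proposition~\ref{prop:single} gives the lower bound. For the upper bound take $\that=\ts$ and $\lambda=100\Gamma^2\eps^2$. By \eqref{eq:floor} and its symmetric counterpart, $\lambda+\varphi_\theta\asymp\eps^2+\varphi_{\ts}$ whenever $\norm{\theta-\ts}\le\eps$. Theorem~\ref{thm:meta}(b) and Proposition~\ref{prop:integral} then give
\[
\Risk(\eps;M)\lesssim\oint\frac{\eps^2}{\eps^2+\varphi_{\ts}}\le\cI_{\ts}(\eps^2).
\]
Also $\eps^2\lesssim\cI_{\ts}(\eps^2)$, because $\varphi_{\ts}\le1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:integral}}

We need a standard estimate of Remez type.

\begin{lemma}\label{lem:remez}
Let $r$ be a nonzero polynomial of degree at most $k$, where $k\ge1$, and let $\Omega$ be an arc or the whole circle. There is $C_k$, depending only on $k$, such that for all $y>0$,
\[
\meas\{z\in\Omega:|r(z)|\le y\sup\nolimits_\Omega|r|\}\le C_k\,y^{1/k}\meas\Omega .
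\]
\end{lemma}

\begin{proof}
We may assume $y^{1/k}\le1/2$. Let $\ell$ be the length of $\Omega$ and let $z_j$ be the roots of $r$. For $z\in\Omega$, we have $|r(z)|/\sup_\Omega|r|\ge\prod_j|z-z_j|/(|z-z_j|+\ell)$. If the left side is at most $y$, some factor is at most $y^{1/k}$. Then $z$ is within $2y^{1/k}\ell$ of a root.
\end{proof}

By \eqref{eq:chi} we may replace $\varphi_\theta$ with $|\chi|^2$. Let $V(y)=\meas\{|\chi|^2<y\}$. Fubini's theorem gives
\begin{equation}\label{eq:layer}
\oint\log\Big(1+\frac\lambda{|\chi|^2}\Big)=\int_0^\infty\frac{\lambda V(y)}{y(y+\lambda)}\,dy,
\qquad
\oint\frac\lambda{\lambda+|\chi|^2}=\int_0^\infty\frac{\lambda V(y)}{(y+\lambda)^2}\,dy .
\end{equation}
For $y\ge\lambda$ the two integrands differ by a factor of at most $2$. For small $\lambda$, the set $\{|\chi|^2<\lambda\}$ is a disjoint union of arcs, on each of which $\sup|\chi|^2=\lambda$. Lemma~\ref{lem:remez} gives $V(y)\lesssim(y/\lambda)^{1/(2n)}V(\lambda)$ for $y\le\lambda$. This range therefore contributes $O(V(\lambda))$ to the first integral, while the second integral is at least $V(\lambda)/2$. This proves the first claim.

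For the second claim we show that $V(y)\lesssim y^{1/(2m)}$, using \eqref{eq:either}. If $|\chi|\ge|c^\top q|$, apply Lemma~\ref{lem:remez} on the whole circle with $k=m\ge n-1$. Otherwise $|\chi|\ge|a|=\prod_{j=1}^n|\bar z-\alpha_j|$, where the $\alpha_j$ are the eigenvalues of $A$. Unless $\ts$ is a chain of integrators, its eigenvalues do not all coincide at one point of the circle. The largest factor is then bounded below, uniformly in $z$ and in $\theta$ near $\ts$. In all cases, $|a|^2<y$ forces $\bar z$ to be within $O(y^{1/(2m)})$ of an eigenvalue.

Since $V$ vanishes below a constant multiple of $\kappa^{-1}$, inserting this bound in \eqref{eq:layer} gives both $O(\lambda^{1/(2m)})$ and $O(\lambda\kappa^{1-1/(2m)})$. \qed

\subsection{Proof of Proposition~\ref{prop:single}}
\label{sec:single}

We reduce the response of a controller to a scalar function whose reciprocal is affine in $t$. The optimal such function hardly moves with $t$, and the next lemma measures the cost of the discrepancy.

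\begin{lemma}\label{lem:jensen}
If $X$ and $Y$ are stable scalar functions with $X(0)=Y(0)=1$, then
\[
\oint\log\Big(1+\Big|\frac1X-\frac1Y\Big|^2\Big)\le5\big(\norm{X-1}_2^2+\norm{Y-1}_2^2\big).
\]
\end{lemma}

\begin{proof}
Let $s=(|X|^2+|Y|^2)/2$ and $e=|X-1|^2+|Y-1|^2$. Then $2s+e\ge1$, so
\[
|XY|^2+|X-Y|^2\le s^2+2e\le(s+2e)^2 .
\]
Jensen's formula gives $\oint\log|XY|\ge0$. The left side of the claim is therefore at most $2\oint\log(s+2e)\le2\oint(s+2e-1)$. Finally, $\oint s=1+\frac12\oint e$.
\end{proof}

Write $A,B$ for $A_\star,B_\star$. Since $Fq\equiv1$, the polynomials of $\theta_t$ are $a_t=a-tz$ and $q_t=q$. Let $\chi_t$ be its spectral factor and $\psi_t=\chi_t/\chi_t(0)$.

A trajectory of $\theta_t$ started at $x_0=B$ solves $(I-z(A+tBF))x=B(1+zu)$. The square-summable ones are therefore exactly
\[
x=qf,\qquad1+zu=a_tf,\qquad\text{with } f=Fx\in\cH_2,\quad f(0)=1 .
\]
Such a trajectory costs $\norm{\chi_tf}_2^2-R$. For $M\succ0$ the minimizer is $f=1/\psi_t$, and the excess cost of any other $f$ is
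\[
\norm{\chi_tf}_2^2-\chi_t(0)^2=\chi_t(0)^2\norm{\psi_tf-1}_2^2 .
\]
Let $f_t$ describe the trajectory produced by a stabilizing controller $K$. By \eqref{eq:gap}, its excess cost is at most $\norm B^2\Gap_{\theta_t}(K;M)$. This inequality extends to singular $M$ by applying it to $M_s$ and letting $s\downarrow0$. Indeed, the gap converges by the continuity of $J^\star(M_s)$, and $\chi_t(0)=\exp\oint\log|\chi_t|$ converges monotonically.

Substituting $u=Kx$ gives $1/f_t=a_t-zKq$. Thus, for any $M\in\cM_\infty$, a controller with gap at most $g$ on $\theta_0$ and $\theta_t$ satisfies
\begin{equation}\label{eq:key}
\frac1{f_0}-\frac1{f_t}=tz,\qquad\norm{\psi_0f_0-1}_2^2+\norm{\psi_tf_t-1}_2^2\lesssim g .
\end{equation}

Under either hypothesis of the proposition, $|\chi_0|^2\gtrsim R$ on the circle. Also $\big||\chi_t|^2-|\chi_0|^2\big|\lesssim Rt$, so $\log|\chi_0/\chi_t|=O(t)$ there. Hence $\omega=\psi_0/\psi_t$ is stable, $\omega(0)=1$, and $\log|\omega|$ is $O(t)$ with mean zero. It follows that
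\[
\norm{\omega-1}_2^2=\oint|\omega|^2-1=O(t^2).
\]
Take $X=\psi_0f_0$ and $Y=\psi_0f_t=\omega\psi_tf_t$. By \eqref{eq:key}, we have $\norm{X-1}_2^2+\norm{Y-1}_2^2\lesssim g+t^2$ and $|1/X-1/Y|=t/|\psi_0|$. Lemma~\ref{lem:jensen} and \eqref{eq:chi} finish the proof. \qed

\paragraph{Instability without the ridge.} We may assume $\kappa<\infty$. Use the cost \eqref{eq:hard} with $\mu=\kappa^{-1}$, and the model $\theta_{-t}$ with $t=\eps/\norm{BF}$. Its optimal gain satisfies $a_{-t}-z\Kh_0q=\psi_{-t}$. On the true system,
\[
\det\big(I-z(A+B\Kh_0)\big)=a-z\Kh_0q=\psi_{-t}-tz .
\]
This polynomial equals $1$ at $z=0$. Since $|\psi_{-t}(1)|\lesssim\sqrt\mu$, it is negative at $z=1$ once $\kappa\eps^2$ is large. It then has a root in $(0,1)$, so the closed loop is unstable.

\subsection{Proof of Proposition~\ref{prop:multi}}

Again write $A,B$ for $A_\star,B_\star$. We first construct a cost that leaves some trajectory free.

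\begin{lemma}\label{lem:free}
There are $M=\diag(Q,R)\in\cM_\infty$, a real polynomial vector $h$, a unit vector $x$, and a matrix $D$ such that $Gh=0$, $Mh=0$, $Dh\equiv Ax$, and
\[
\beta:=\min_u\big\{u^\top Ru+(Ax+Bu)^\top Q(Ax+Bu)\big\}>0 .
\]
\end{lemma}

\begin{proof}
Suppose first that $\operatorname{rank}B<n$. Take a unit vector $c$ with $c^\top B=0$, and let $Q=cc^\top$ and $R=0$. Controllability gives $c^\top A\ne0$, so $\beta>0$ for some $x$. The conditions $Gh=0$ and $[c^\top\ 0]h=0$ are $n+1$ linear equations over $\mathbb R(z)$ in $n+d>n+1$ unknowns. They have a nonzero polynomial solution.

Suppose next that $\operatorname{rank}B=n$. There is $y\ne0$ such that $\operatorname{span}\{y,Ay\}$ does not contain the range of $A$. If $A$ is invertible, any $y$ works because $n\ge3$. If $A$ is singular, take $y\in\ker A$; when $A$ has rank one, its kernel has dimension at least two, and we take $y$ outside its range. Choose $u_0,u_1$ with $Bu_0=y$ and $Bu_1=-Ay$. Let $Q$ and $R$ be the orthogonal projections onto $y^\perp$ and $\{u_0,u_1\}^\perp$. Then $h=(zy,\,u_0+zu_1)$ satisfies $Gh=0$ and $Mh=0$. Moreover, $\beta=0$ would imply $Ax\in\operatorname{span}\{y,Ay\}$, so $\beta>0$ for some $x$.

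It remains to find $D$, for which we use Kronecker's argument on singular pencils \cite[Chapter XII]{gantmacher}. Among the nonzero polynomial solutions of $Gh=0$ and $Mh=0$, take $h=\sum_jh_jz^j$ of least degree. Then $h_0\ne0$. Suppose that $h_0=\sum_{i\ge1}\alpha_ih_i$. The sequence $\tilde h_j=\sum_{i\ge1}\alpha_ih_{i+j}$ obeys the dynamics, is annihilated by $M$, and has $\tilde h_0=h_0$. It is thus a nonzero solution of lower degree, a contradiction. So $h_0$ is not in the span of the other coefficients, and some row vector $H$ has $Hh\equiv1$. Set $D=AxH$.
\end{proof}

On $\ts+tD$, the free trajectory moves the state by $tAx$, and a good controller must make use of it. On $\ts$ it is useless, and a good controller must not pay for it. We now show that one controller cannot do both.

Let $\rho\le1$, and take $\mu_0$ small enough that $\theta'=\ts+tD'\in\cB$. Primes denote quantities of $\theta'$. Suppose that $K$ has gap at most $g$ on both systems for the cost $M_\mu$. We may assume $g\le1$, since $t^2/\mu\le1$. Optimal costs are at most $n\Gamma^2$, so the responses of $K$ satisfy
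\[
\norm{M_\mu^{1/2}T}_2+\norm{M_\mu^{1/2}T'}_2\lesssim1,\qquad\norm{T'}_2\lesssim\mu^{-1/2}.
\]
On $\ts$ we need a finer bound. With $\eta=\sqrt\mu\norm T_2$,
\begin{equation}\label{eq:eta}
\eta^2=J_{\ts}(K;M_\mu)-(1-\mu)J_{\ts}(K;M)\le g+J^\star_{\ts}(M_\mu)-(1-\mu)J^\star_{\ts}(M)=g+o(1).
\end{equation}
Here and below, $o(1)$ is a quantity that tends to zero with $\mu$, uniformly in $K$, $t$, and $D'$.

By \eqref{eq:orth} and \eqref{eq:gap}, we have $|\ip{M_\mu Tx}{v}|\le\sqrt g\,\norm{M_\mu^{1/2}v}_2$ whenever $v\in\cH_2$ and $Gv=0$. The same holds on $\theta'$. On $\ts$ we test with $v=h$. On $\theta'$ we test with $v=h+tr$, where $r=z\Psi'D'h$; this is allowed because $G'h=-tzD'h$. Since $M_\mu h=\mu h$ and $t\le\sqrt\mu$,
\begin{equation}\label{eq:tests}
|\mu\ip{Tx}{h}|\lesssim\sqrt{g\mu},\qquad|\mu\ip{T'x}{h}+t\ip{M_\mu T'x}{r}|\lesssim\sqrt{g\mu}.
\end{equation}

The two responses come from the same controller, so $T=T'G'T$, that is, $T'-T=tzT'D'T$. As $h$ and $r$ are bounded on the circle, Cauchy--Schwarz gives
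\begin{align*}
\mu|\ip{(T'-T)x}{h}|&\lesssim\mu t\norm{T'}_2\norm T_2\lesssim t\eta,\\
t|\ip{M_\mu(T'-T)x}{r}|&\lesssim t^2\norm{M_\mu T'}_2\norm T_2\lesssim t\eta .
\end{align*}
Together with \eqref{eq:tests}, these yield $|\ip{M_\mu Tx}{r}|\lesssim\sqrt{g\mu}/t+\eta$.

Let $\Phi$, $P$, and $A_{\rm cl}$ be the optimal response, Riccati solution, and closed-loop matrix of $\ts$ for $M_\mu=\diag(Q_\mu,R_\mu)$. We have $\norm{M_\mu(T-\Phi)}_2\le\sqrt g$. Since $Dh\equiv Ax$ and $\norm{\Psi'-\Psi}_\infty\lesssim t$, we also have $\norm{r-z\Psi Ax}_2\lesssim\rho+t$. Using \eqref{eq:eta} and $\sqrt g\le\sqrt{g\mu}/t$, we obtain
\begin{equation}\label{eq:almost}
|\ip{M_\mu\Phi x}{z\Psi Ax}|\lesssim\frac{\sqrt{g\mu}}t+\rho+o(1).
\end{equation}
We now evaluate the left side. After one step, the trajectory $\Phi x$ continues as $\Phi A_{\rm cl}x$. By \eqref{eq:orth} we may then replace $\Psi$ with $\Phi$. The Riccati equation $P=Q_\mu+A^\top PA_{\rm cl}$ gives
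\begin{align*}
\ip{M_\mu\Phi x}{z\Psi Ax}&=\ip{M_\mu\Phi A_{\rm cl}x}{\Phi Ax}=x^\top A^\top PA_{\rm cl}x=x^\top(P-Q_\mu)x\\
&=\min_u\big\{u^\top R_\mu u+(Ax+Bu)^\top P(Ax+Bu)\big\}\ge\beta ,
\end{align*}
because $R_\mu\succeq R$ and $P\succeq Q$. For small enough $\rho$ and $\mu_0$, the bound \eqref{eq:almost} therefore forces $\sqrt{g\mu}/t\gtrsim\beta$. \qed

\section{Related Work}
\label{sec:related}

For a fixed cost, Dean et al.\ \cite{dean} obtained a gap linear in the error by robust synthesis, and Mania et al.\ \cite{mania} obtained the quadratic rate for certainty equivalence. The underlying perturbation bounds were refined in \cite{simchowitz,perdomo}, and Newton et al.\ \cite{newton} derive one in the frequency domain. Instance-dependent statistical lower bounds appear in \cite{wagenmaker21,lee23,lee26}, again for a fixed cost. Tsiamis et al.\ \cite{tsiamis} construct systems whose sample complexity is exponential in the dimension. In our setting the difficulty comes from the cost, and it affects the exponent of the accuracy. Vignola et al.\ \cite{vignola} allow singular $R$ when $Q\succ0$ and $\ker R\cap\ker B=\{0\}$. These conditions keep $\varphi$ positive, so the fast rate survives.

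The fragility of nearly singular designs has long been recognized. It is documented for minimum variance control \cite{astrom}, ill-conditioned input weights \cite{lehtomaki}, and cheap control \cite{soroka}. Continuity of singular problems in their parameters is studied by Trentelman \cite{trentelman} and by Stoorvogel and Saberi \cite{stoorvogel}. The latter link discontinuities of Riccati solutions to a lack of left invertibility, which is the qualitative mechanism in our multi-input case. To our knowledge, earlier work gives neither minimax rates that are uniform in the cost nor lower bounds of this kind for all controllers at every system. Regularization is also an established remedy in data-driven LQR \cite{dorfler}. Our results identify an amount that is minimax optimal.

Our proofs borrow several ideas. Treating responses as right inverses, and the formula $\Ph(I+\Delta\Ph)^{-1}$, come from system level synthesis \cite{wang,dean}. The correction $v\mapsto v-\Psi Gv$ is a frequency-domain form of the trajectory tracking argument in \cite{mania}. The closest ancestor of Theorems~\ref{thm:meta}(a) and~\ref{thm:lqg} is the work of De Bruyne et al.\ \cite{debruyne}, who compute the loss of an LQG controller under coprime factor perturbations of the plant.

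The reward-free problem was formulated by Jin et al.\ \cite{jin} for tabular Markov decision processes. Wagenmaker et al.\ \cite{wagenmaker22} showed that in linear ones it is no harder than learning with a known reward. Theorem~\ref{thm:rf} shows that these guarantees have no analogue for the class of all normalized quadratic costs.

\section{Conclusion}
\label{sec:conclusion}

The quadratic rate of certainty equivalence holds for each positive definite cost, but not uniformly over them. A model with error $\eps$ resolves cost weights down to order $\eps^2$, and raising smaller weights to that level is minimax optimal. Several questions remain open. We have not classified the fully actuated systems with two states. We do not have a version of Theorem~\ref{thm:instance} for several inputs, or lower bounds to match Theorem~\ref{thm:lqg}. Finally, our lower bounds hide constants that depend on the dimension, and it would be useful to know the rate when $n$ grows with $1/\eps$.

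\begin{thebibliography}{99}\small
\bibitem{astrom} K.~J. \AA str\"om. \emph{Introduction to Stochastic Control Theory}. Academic Press, 1970.
\bibitem{debruyne} F.~De Bruyne, B.~D.~O. Anderson, and M.~Gevers. On plant and LQG controller continuity questions. \emph{Automatica}, 34(5):631--635, 1998.
\bibitem{dean} S.~Dean, H.~Mania, N.~Matni, B.~Recht, and S.~Tu. On the sample complexity of the linear quadratic regulator. arXiv:1710.01688, 2017.
\bibitem{dorfler} F.~D\"orfler, P.~Tesi, and C.~De Persis. On the certainty-equivalence approach to direct data-driven LQR design. arXiv:2109.06643, 2021.
\bibitem{gantmacher} F.~R. Gantmacher. \emph{The Theory of Matrices}, volume 2. Chelsea, 1959.
\bibitem{jin} C.~Jin, A.~Krishnamurthy, M.~Simchowitz, and T.~Yu. Reward-free exploration for reinforcement learning. In \emph{ICML}, 2020.
\bibitem{lee26} B.~D. Lee, A.~Tsiamis, N.~Matni, M.~Morari, and J.~Lygeros. The fragility of learning LQG controllers. arXiv:2604.24442, 2026.
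\bibitem{lee23} B.~D. Lee, I.~Ziemann, A.~Tsiamis, H.~Sandberg, and N.~Matni. The fundamental limitations of learning linear-quadratic regulators. arXiv:2303.15637, 2023.
\bibitem{lehtomaki} N.~A. Lehtomaki, N.~R. Sandell, and M.~Athans. Robustness results in linear-quadratic Gaussian based multivariable control designs. \emph{IEEE Trans. Automatic Control}, 26, 1981.
\bibitem{mania} H.~Mania, S.~Tu, and B.~Recht. Certainty equivalence is efficient for linear quadratic control. In \emph{NeurIPS}, 2019. arXiv:1902.07826.
\bibitem{newton} R.~Newton, L.~Balzano, and P.~Seiler. A frequency domain approach to bounding Riccati equation perturbations. arXiv:2609.38515, 2026.
\bibitem{perdomo} J.~C. Perdomo, M.~Simchowitz, A.~Agarwal, and P.~Bartlett. Towards a dimension-free understanding of adaptive linear control. arXiv:2103.10620, 2021.
\bibitem{rosenblum} M.~Rosenblum and J.~Rovnyak. \emph{Hardy Classes and Operator Theory}. Oxford University Press, 1985.
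\bibitem{simchowitz} M.~Simchowitz and D.~J. Foster. Naive exploration is optimal for online LQR. arXiv:2001.09576, 2020.
\bibitem{soroka} E.~Soroka and U.~Shaked. On the robustness of LQ regulators. \emph{IEEE Trans. Automatic Control}, 29, 1984.
\bibitem{stoorvogel} A.~A. Stoorvogel and A.~Saberi. Continuity properties of solutions to $H_2$ and $H_\infty$ Riccati equations. \emph{Systems \& Control Letters}, 27, 1996.
\bibitem{trentelman} H.~L. Trentelman. Families of linear-quadratic problems: continuity properties. \emph{IEEE Trans. Automatic Control}, 32, 1987.
\bibitem{tsiamis} A.~Tsiamis, I.~Ziemann, M.~Morari, N.~Matni, and G.~J. Pappas. Learning to control linear systems can be hard. In \emph{COLT}, 2022.
\bibitem{vignola} L.~Vignola, M.~Zeilinger, and B.~D. Lee. Polylogarithmic regret via certainty equivalence in degenerate LQR. arXiv:2611.21927, 2026.
\bibitem{wagenmaker22} A.~Wagenmaker, Y.~Chen, M.~Simchowitz, S.~S. Du, and K.~Jamieson. Reward-free RL is no harder than reward-aware RL in linear Markov decision processes. arXiv:2201.11206, 2022.
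\bibitem{wagenmaker21} A.~Wagenmaker, M.~Simchowitz, and K.~Jamieson. Task-optimal exploration in linear dynamical systems. In \emph{ICML}, 2021.
\bibitem{wang} Y.-S. Wang, N.~Matni, and J.~C. Doyle. A system-level approach to controller synthesis. \emph{IEEE Trans. Automatic Control}, 64, 2019.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:rate} for Chains of Integrators}
\label{app:chain}

Only the lower bound remains. Replacing $\theta$ by $-\theta$ amounts to replacing $z$ by $-z$, so we may assume $a=(1-z)^n$. Let $\mu=\max\{\kappa^{-1},\eps^2\}$ and $\delta=\mu^{1/(2n)}$, and take $Q=\mu I$ and $R=1$. We use the notation of Section~\ref{sec:single} with $t=s\eps\le s\sqrt\mu$, and evaluate \eqref{eq:key} at $z_1=1-s\delta$. Here $s\le\min\{1/2,\norm{BF}^{-1}\}$ is a positive constant chosen below. Until then, hidden constants do not depend on $s$.

For $0\le\tau\le t$ and $|z|=1$, put $y=|1-z|/\delta$. Then
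\[
|\chi_\tau|^2=|a-\tau z|^2+\mu\norm q^2\asymp\mu(1+y^n)^2\asymp|1+\delta-z|^{2n}.
\]
Neither $\chi_\tau$ nor $1+\delta-z$ vanishes on the closed disk, so their comparison extends inside by the maximum principle. In particular $\psi_\tau(z_1)$ is positive and of order $\sqrt\mu$.

Let $\mathcal P$ be the Poisson kernel at $z_1$. Then $\log\psi_\tau(z_1)=\oint(\mathcal P-1)\log|\chi_\tau|$, and
\[
\big|\partial_\tau\log|\chi_\tau|\big|\le\frac{|a-\tau z|}{|\chi_\tau|^2}\lesssim\frac b{\sqrt\mu},\qquad\text{where } b=\frac{y^n+s}{(1+y^n)^2}\le1 .
\]
Since $n\ge2$, we have $\oint b\lesssim\delta$. On $\{y\le\sqrt s\}$ we have $b\le2\sqrt s$, and the complement of this set has Poisson mass $O(\sqrt s)$. Hence $|\partial_\tau\psi_\tau(z_1)|\lesssim\sqrt s+\delta$. We fix $s$ so small that, for all small $\mu$,
\[
|\psi_t(z_1)-\psi_0(z_1)|\le t/4 .
\]

Let $\eta=\max_{\tau\in\{0,t\}}|\psi_\tau(z_1)f_\tau(z_1)-1|$. Every $X\in\cH_2$ satisfies $|X(z_1)|^2\le\norm X_2^2/(1-z_1^2)$, so \eqref{eq:key} gives $\eta^2\lesssim g/\delta$. If $\eta\le1/2$, then $|1/f_\tau-\psi_\tau|\le2\eta\psi_\tau$ at $z_1$, and the identity in \eqref{eq:key} gives
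\[
t/2\le tz_1\le t/4+O(\eta\sqrt\mu).
\]
Thus $\eta\gtrsim t/\sqrt\mu$, which also holds when $\eta>1/2$. We conclude that $g\gtrsim\delta t^2/\mu\asymp\eps^2\mu^{1/(2n)-1}$. \qed

\section{Proof of Theorem~\ref{thm:rf}}
\label{app:rf}

Let $\omega$ be the record of the experiment, consisting of the learner's random seed and the observed transitions. Let $\mathbb P_\theta$ be its law under $\theta$. Given the seed, the transitions have a strictly positive density, a product of Gaussian densities. So all the laws $\mathbb P_\theta$ have the same null sets.

\paragraph{Part (a).} Almost every $\theta$ is controllable and has $A\ne0$. For such $\theta$, let $\gamma(\theta)$, $D$, $\rho$, and $\mu_0$ be given by Proposition~\ref{prop:multi} with $\ts=\theta$. For rational $r$, define
\[
S_r(\omega)=\{\theta:W_\theta(\omega)<r\}.
\]
Suppose that $W_\theta(\omega)<\gamma(\theta)$, and pick a rational $r$ strictly between these values. Then $\theta\in S_r(\omega)$. Proposition~\ref{prop:multi} with $\mu=t^2$ shows that $S_r(\omega)$ misses the entire truncated cone
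\[
\{\theta+tD':\ 0<t\le\sqrt{\mu_0},\ \norm{D'-D}\le\rho\}.
\]
This cone fills a fixed fraction of every small ball around $\theta$. Hence $\theta$ is not a density point of $S_r(\omega)$.

Let $Z$ be the set of pairs $(\omega,\theta)$ such that, for some rational $r$, the point $\theta$ belongs to $S_r(\omega)$ without being a density point of it. Densities can be computed along the radii $1/k$, so $Z$ is measurable. By Lebesgue's density theorem, the section of $Z$ at each $\omega$ has measure zero. Apply Fubini's theorem with any one of the equivalent laws of $\omega$. For almost every $\theta$, the section of $Z$ at $\theta$ is null under that law, and hence under $\mathbb P_\theta$. That section contains the event $\{W_\theta<\gamma(\theta)\}$.

\paragraph{Part (b).} Let $\eps=1/(2\sqrt\cE)$ and $\kappa=\eps^{-2}$. The proof of Theorem~\ref{thm:rate} supplies a system $\theta'$ within $\eps$ of $\ts$, a positive definite cost, and a level $g\asymp\eps^{1/m}$ such that no controller has gap below $g$ on both systems. The events $\{W_{\ts}<g\}$ and $\{W_{\theta'}<g\}$ are therefore disjoint. By the chain rule,
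\[
\mathrm{KL}(\mathbb P_{\ts}\,\|\,\mathbb P_{\theta'})=\tfrac12\,\mathbb E_{\ts}\sum_{k<N}\norm{(\theta'-\ts)(x_k,u_k)}^2\le\tfrac12\eps^2\cE=\tfrac18 .
\]
Pinsker's inequality bounds the total variation distance by $1/4$. So $\mathbb P_{\ts}(W_{\ts}<g)+\mathbb P_{\theta'}(W_{\theta'}<g)\le5/4$, and one of these probabilities is at most $5/8$.

For the upper bound, run a number of independent rollouts proportional to $\cE$, each of a fixed length and driven by standard Gaussian inputs. By \cite[Proposition 1.1]{dean}, least squares on $k$ such rollouts has error $O(k^{-1/2})$ with probability at least $0.99$ once $k$ is large. Theorem~\ref{thm:meta}(b) and Proposition~\ref{prop:integral}, with $\lambda$ a large enough multiple of $1/\cE$, then give $W_\theta\lesssim\cE^{-1/(2m)}$. \qed

\end{document}
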